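\documentclass[preprint]{elsarticle}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Gk}{\mathbb{G}}
\newcommand{\Bref}{\mathbb{B}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ncal}{\mathcal{N}}
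\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Fn}{\mathsf{F}}
\newcommand{\epsr}{\varepsilon_r}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Gout}{G^{\mathrm{out}}}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\imag}{Im}

\begin{document}

\title{Exactly maximal electromagnetic chirality at a fixed frequency\\
from infinitely many lossless metallic ellipsoids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A scatterer is maximally electromagnetically chiral if it is invisible to all waves of one helicity. Numerically optimized metallic nanowires come close to this bound. We prove that the bound is attained by a bounded object made of one homogeneous, isotropic, non-magnetic material. The frequency is fixed, the relative permittivity may be any real number $\epsr<0$ with $\epsr\neq-1$, and the object consists of infinitely many disjoint ellipsoids that accumulate at a sphere. Every incident wave generates a unique field of locally finite energy. More generally, we determine all far field operators that such a material can produce: reciprocity, conservation of energy, and the decay of multipole coefficients imposed by the size of the object are the only restrictions. In particular, there is a geometrically chiral object that is electromagnetically achiral. The bound is not attained by absorbing materials, by positive permittivities, or by Lipschitz objects with connected exterior and $\epsr\neq0$.
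\end{abstract}

\maketitle

{\small\noindent
Mathematics subject classifications (MSC2020): 78A45, (35Q61, 35R30, 78M50)\\
Short title: Exactly maximal em-chirality}

\section{Introduction}

Electromagnetic chirality (em-chirality) compares the responses of a scattering object to waves of positive and of negative helicity \cite{AHHK18,FFR16}. It is measured through the singular values of the helicity blocks of the far field operator. These measures vanish for objects that are congruent to their mirror image. They reach their upper bound, the total interaction cross section, precisely when one helicity is not scattered at all. Two questions are therefore built into the definition. Can an object made of an ordinary isotropic material attain the upper bound by virtue of its shape alone? And does a vanishing measure force the shape to be achiral?

The first question has mainly been studied numerically. Conditions on polarizabilities and on magnetoelectric material laws that lead to maximal em-chirality were derived in \cite{FFR16}, and spheres made of chiral media were considered in \cite{ONM23}. For isotropic materials, optimized silver helices perform very well in the infrared but less well at optical frequencies \cite{FFR16,Gar22}. Free-form optimization of thin dielectric tubes gives moderate values \cite{AGK21}. Fernandez-Corbaton, Griesmaier, Kn\"oller and Rockstuhl \cite{FGKR23} exceeded $90\%$ of the bound within an asymptotic model for thin silver nanowires. Their designs use an elliptical cross-section that is tuned relative to its plasmonic resonance and rotated along a curve. The only rigorous answer that we know of is negative: Arens, Griesmaier, Kn\"oller and Schurr \cite{AGKS26} have shown that a perfect conductor with $C^1$ boundary and connected exterior is never maximally em-chiral. On the second question, it is known that geometrically achiral objects are em-achiral \cite{AHHK18}. We are not aware of a proof of the converse, or of a counterexample, for homogeneous non-magnetic objects.

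In this work we answer both questions for lossless metals, by which we mean materials with real relative permittivity $\epsr<0$, $\epsr\ne-1$, at one fixed frequency. The answer to the first is yes, and the answer to the second is no. Both follow from a description of the range of the map from shapes to far field operators (Theorem~\ref{thm:main}). Every operator that is reciprocal, conserves energy, and has the multipole decay of a scatterer inside a given ball is \emph{exactly} the far field operator of an open subset of that ball, filled with the given material. The subset is a union of infinitely many ellipsoids. Some complexity of this kind is unavoidable, since neither a nanowire nor a finite cluster of separated ellipsoids can be maximally em-chiral (Proposition~\ref{pro:no}).

The construction takes up the two design elements of \cite{FGKR23}, an aspect ratio that selects a plasmonic resonance and an orientation that varies along a curve. Our building block is a circular necklace of nearly resonant ellipsoids. Particle chains are known to guide plasmons \cite{QLKA98}. The necklace carries such a mode, which oscillates too quickly to interact with smooth fields. Small tilts and deformations of the ellipsoids couple it to any prescribed linear functional of the field on the circle. A necklace then acts as an adjustable link between distant points, and it stores little energy. A spherical layer of necklaces corrects all multipole coefficients up to degree $N$ at a cost that is polynomial in $N$. The error that it leaves in higher degrees is smaller than every power of $1/N$ when seen from a slightly larger sphere, and it is removed by the following layers.

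Several ideas in this scheme have precedents. Synthesizing a prescribed response from elementary links goes back to Camar-Eddine and Seppecher \cite{CS02}. Milton and Seppecher \cite{MS10} did this formally for electromagnetic circuits with finitely many terminals and extreme material parameters. Fixed point arguments were used in \cite{BCN15} to cancel finitely many far field coefficients exactly. That sources accumulating at a closed curve can cancel outside of it is the phenomenon behind Wolff's series \cite{Wol21}. Our theorem includes the zero operator, so it also yields invisible objects. This contrasts with uniqueness for smooth positive coefficients \cite{OPS93}. Earlier counterexamples to uniqueness use singular anisotropic media \cite{GKLU07} or, in electrostatics, bounded measurable conductivities \cite{OAI26}.

Our results concern existence. They require infinitely fine structure and say nothing about bandwidth or fabrication. The fields that we obtain are, however, the limits of the fields for the same object as a small absorption tends to zero.

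Section~\ref{sec:scat} describes the scattering problem and states the characterization of far field operators. Its consequences for em-chirality are drawn in Section~\ref{sec:chir}. We analyze a single necklace in Section~\ref{sec:neck} and assemble the object in Section~\ref{sec:design}. The appendix provides an ellipsoid with a simple dipole resonance at the given permittivity.

\section{Scattering at homogeneous objects}
\label{sec:scat}

We write $B_\rho$ and $S_\rho$ for the open ball and the sphere of radius $\rho$ around the origin. For a compact ball, spherical shell, or solid torus $U$, the norm of $C^1(U)$ is denoted by $\|\cdot\|_U$.

Let $k>0$ be the wave number. A nonempty bounded open set $D\subseteq\R^3$ is filled with a non-magnetic material of relative permittivity $\epsr\in\C\setminus\{0,1\}$, $\imag\epsr\ge0$, and we put $q:=\epsr-1$. An \emph{incident field} is a solution $E^i$ of $\curl\curl E^i=k^2E^i$ in $\R^3$. The scattering problem asks for $E\in H_{\mathrm{loc}}(\curl;\R^3)$ with
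\begin{equation}
\label{eq:maxwell}
\curl\curl E-k^2(1+q\chi_D)E=0\qquad\text{in }\R^3
\end{equation}
such that $E^s:=E-E^i$ satisfies the Silver--M\"uller radiation condition. The far field pattern is defined by $E^s(x)=\frac{\rme^{\rmi k|x|}}{4\pi|x|}(E^\infty(\hat x)+O(|x|^{-1}))$, $\hat x=x/|x|$. For negative $\epsr$ solvability is not automatic, so we make it part of the specification.

\begin{definition}
\label{def:adm}
An open set $D\subseteq B_R$ is \emph{admissible in $B_R$} if the scattering problem has a unique solution for every incident field, and $\|E\|_{L^2(D)}\le C\|E^i\|_{\ol{B_R}}$ with $C$ independent of $E^i$.
\end{definition}

The \emph{far field operator} $\Fcal_D$ of an admissible set acts on the space $L^2_t(S^2)$ of square integrable tangential fields. It maps $g$ to the far field pattern generated by the Herglotz wave
\[
E^i[g](x):=\int_{S^2}g(\theta)\rme^{\rmi k\theta\cdot x}\dd s(\theta).
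\]
Let $(\Ccal g)(\theta):=\rmi\theta\times g(\theta)$. Starting from real orthonormal spherical harmonics $Y_n^m$, we define the orthonormal basis
\[
g_{n,m,1}:=\rmi^{-n}\,\frac{\theta\times\operatorname{Grad}Y_n^m}{\sqrt{n(n+1)}},\qquad g_{n,m,2}:=\Ccal g_{n,m,1},\qquad n\ge1,\ |m|\le n,
\]
of $L^2_t(S^2)$. For $\alpha=(n,m,j)$ we call $|\alpha|:=n$ the \emph{degree}, and we write $\Fcal_{\alpha\beta}:=\la\Fcal g_\beta,g_\alpha\ra$. In this basis the reciprocity relation says that the matrix of the far field operator is symmetric.

\begin{theorem}
\label{thm:main}
Let $\epsr<0$, $\epsr\neq-1$, and let $k,\widehat R>0$. For a bounded operator $\Fcal$ on $L^2_t(S^2)$ the following statements are equivalent.
\begin{itemize}
\item[(i)] $\Fcal_{\alpha\beta}=\Fcal_{\beta\alpha}$ for all $\alpha,\beta$, the operator $I+\frac{\rmi k}{8\pi^2}\Fcal$ is unitary, and there are $0<r<\widehat R$ and $C>0$ with
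\begin{equation}
\label{eq:decay}
|\Fcal_{\alpha\beta}|\le C\,\frac{(kr)^{|\alpha|+|\beta|}}{(2|\alpha|+1)!!\,(2|\beta|+1)!!}\qquad\text{for all }\alpha,\beta.
\end{equation}
\item[(ii)] $\Fcal=\Fcal_D$ for a set $D$ that is admissible in $B_R$ for some $R<\widehat R$.
\end{itemize}
In (ii) one can choose $D$ as a countable union of ellipsoids with pairwise disjoint closures, which accumulate at every point of $S_R$ and nowhere else.
\end{theorem}

The implication (i)$\Rightarrow$(ii) and the last assertion are proved in Section~\ref{sec:design}. In all proofs we rescale lengths so that $k=1$. We put $\Bcal g:=E^i[g]/(4\pi)$ and $\Fn:=\Fcal/(16\pi^2)$, so that the operator in (i) is $I+2\rmi\Fn$.

Let $\Gout$ be convolution with the distribution $(I+\nabla\nabla^\top)\frac{\rme^{\rmi|x|}}{4\pi|x|}$. The scattering problem is equivalent to the volume integral equation
\begin{equation}
\label{eq:vie}
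\Acal J:=(q^{-1}-\Gout)J=E^i\qquad\text{in }L^2(D)
\end{equation}
for $J=qE|_D$, and then $E^s=\Gout J$ and $E^\infty=4\pi\Bcal^*J$ (see, e.g., \cite{Kir07}). Thus $\Fn_D=\Bcal^*\Acal^{-1}\Bcal$. The operator $\Gout$ is complex symmetric and $\imag\Gout=\Bcal\Bcal^*$. On $L^2(D)$ it is a compact perturbation of $-\Ncal$, where $\Ncal$ is the compression of the Fourier multiplier $\xi\xi^\top/|\xi|^2$. In particular $0\le\Ncal\le I$.

We will use the multipole fields $u_\alpha:=(2|\alpha|+1)!!\,\Bcal g_\alpha$. They are real, since
\[
u_{n,m,1}(x)=(2n+1)!!\,j_n(|x|)\,\frac{\hat x\times\operatorname{Grad}Y_n^m(\hat x)}{\sqrt{n(n+1)}},\qquad u_{n,m,2}=\curl u_{n,m,1},
\]
and they are mutually orthogonal on every sphere $S_\rho$. The entire functions $(2n+1)!!\,j_n(t)/t^n$ converge to $1$ locally uniformly. The remaining factor of $u_{n,m,1}$ is a homogeneous polynomial of degree $n$ that is $O(\sqrt n)$ on $S^2$, and each derivative of it costs a factor $O(n)$. The radial component of $u_{n,m,2}$ is $-(2n+1)!!\sqrt{n(n+1)}\,|x|^{-1}j_n(|x|)Y_n^m$. Consequently,
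\begin{equation}
\label{eq:multipole}
\|u_\alpha\|_{\ol{B_\rho}}\le C|\alpha|^3\rho^{|\alpha|},\qquad\|u_\alpha\|_{L^2(S_\rho)}\ge c\,\rho^{|\alpha|}.
\end{equation}
The first bound is uniform for $\rho$ in compact subintervals of $(0,\infty)$. The second is uniform on those subintervals that contain no zero of any $j_n$. Only finitely many such zeros lie in $(0,\widehat R]$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, (ii)$\Rightarrow$(i)]
Let $\Acal J_\alpha=\Bcal g_\alpha$. Since $\Bcal g_\alpha$ is real, $\Fn_{\alpha\beta}=\int_DJ_\beta\cdot\Acal J_\alpha\dd x$, which is symmetric. Definition~\ref{def:adm} and \eqref{eq:multipole} give \eqref{eq:decay} for every $r>R$. If $\Acal J=\Bcal g$, then $\imag\la\Fn g,g\ra=\imag\la J,\Acal J\ra=\|\Bcal^*J\|^2=\|\Fn g\|^2$. Hence $I+2\rmi\Fn$ is an isometry, and it is unitary because $\Fn$ is compact.
\end{proof}

Admissible sets obey a limiting absorption principle.

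\begin{lemma}
\label{lmm:lap}
Let $D$ be admissible for a real $\epsr$. For $t>0$ the scattering problem for $D$ with permittivity $\epsr+\rmi t$ is uniquely solvable. As $t\to0$, its solutions converge in $L^2_{\mathrm{loc}}$ to those for $\epsr$, and its far field operator converges to $\Fcal_D$ in the Hilbert--Schmidt norm.
\end{lemma}

\begin{proof}
The operator in \eqref{eq:vie} becomes $\Acal-z$ with $z=q^{-1}-(q+\rmi t)^{-1}$. Here $\imag z>0$, and $\imag z\ge|z|/2$ for small $t$. Since $\imag\Acal\le0$, we have $\|(\Acal-z)^{-1}\|\le1/\imag z$. So $z(\Acal-z)^{-1}$ is uniformly bounded, and it tends to zero on the range of $\Acal$. This range is dense, because $\Acal$ is injective and complex symmetric. If $\Acal J=E^i$, it follows that $(\Acal-z)^{-1}E^i=J+z(\Acal-z)^{-1}J\to J$. The last assertion holds because $\Acal^{-1}\Bcal$ is a Hilbert--Schmidt operator by \eqref{eq:multipole}.
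\end{proof}

\section{Electromagnetic chirality}
\label{sec:chir}

We recall the definitions from \cite{AHHK18,FFR16,FGKR23}. The eigenspaces $V^\pm$ of $\Ccal$ for the eigenvalues $\pm1$ consist of the densities, and of the far field patterns, of helicity $\pm1$. They have the orthonormal bases
\[
g^\pm_{n,m}:=(g_{n,m,1}\pm g_{n,m,2})/\sqrt2.
\]
For $c,d\in\{+,-\}$ let $\Fcal^{cd}$ be the block of $\Fcal$ that maps $V^d$ to $V^c$, and let $\sigma^{cd}\in\ell^2$ be its decreasing sequence of singular values. The two em-chirality measures are given by
\begin{align*}
\chi_2(\Fcal)^2&:=\|\sigma^{++}-\sigma^{--}\|^2+\|\sigma^{+-}-\sigma^{-+}\|^2,\\
\chi_\HS(\Fcal)^2&:=(\|\sigma^{++}\|-\|\sigma^{--}\|)^2+(\|\sigma^{+-}\|-\|\sigma^{-+}\|)^2,
\end{align*}
and they satisfy $\chi_\HS(\Fcal)\le\chi_2(\Fcal)\le\|\Fcal\|_\HS$. A scatterer is \emph{em-achiral} if $\chi_2(\Fcal_D)=0$. We call it \emph{maximally em-chiral} if $\chi_2(\Fcal_D)=\|\Fcal_D\|_\HS>0$. By reciprocity, this holds if and only if $\Fcal_D\ne0$ vanishes on $V^+$ or on $V^-$ \cite[Lmm.~4.3]{AHHK18}, and then $\chi_\HS$ is maximal as well.

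\begin{theorem}
\label{thm:chiral}
Let $\epsr<0$, $\epsr\ne-1$, and let $k,\widehat R>0$.
\begin{itemize}
\item[(a)] For every $N\in\N$ there is an admissible, maximally em-chiral set $D\subseteq B_{\widehat R}$ with
\[
\|\Fcal_D\|_\HS=16\pi^2k^{-1}\sqrt{N(N+2)}.
\]
\item[(b)] There is an admissible, em-achiral set $D\subseteq B_{\widehat R}$ with $\Fcal_D\ne0$ that is not mapped onto itself by any orientation reversing isometry of $\R^3$.
\end{itemize}
Both sets are countable unions of disjoint ellipsoids.
\end{theorem}

\begin{proof}
Let $\Pi$ be the orthogonal projection onto the span of finitely many $g^\pm_{n,m}$. Its matrix is real and symmetric, it has finitely many nonzero entries, and $I-2\Pi$ is unitary. Hence Theorem~\ref{thm:main} applies to $\Fcal=16\pi^2\rmi k^{-1}\Pi$. For (a) we take all $g^+_{n,m}$ with $n\le N$.

For (b) we take $g^+_{1,0}$ and $g^-_{2,0}$. Then $\sigma^{++}=\sigma^{--}$ and $\sigma^{+-}=\sigma^{-+}=0$. An isometry that preserves $D$ preserves the sphere at which the ellipsoids accumulate, so it is an orthogonal matrix $O$. By uniqueness of the scattering problem, the map $g\mapsto Og(O^\top\cdot)$ commutes with $\Fcal_D$. This map preserves the degree, and it exchanges $V^+$ and $V^-$ if $\det O=-1$. In that case the range of $\Pi$ would contain a nonzero element of $V^-$ of degree one, which is false.
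\end{proof}

By Lemma~\ref{lmm:lap}, both normalized measures of the fixed object in (a) tend to $1$ when it is made of an absorbing metal whose absorption tends to zero. The next result shows that the sign of $\epsr$ and the separating sphere $S_R$ are both essential. Its proof uses standard arguments from the theory of transmission eigenvalues.

\begin{proposition}
\label{pro:no}
Let $\epsr\in\C\setminus\{0,1\}$ with $\imag\epsr\ge0$, and let $D$ be admissible and maximally em-chiral. Then $\epsr$ is real and negative. Moreover, $\R^3\setminus\ol D$ is disconnected or $\partial D$ has positive volume.
\end{proposition}

\begin{proof}
Suppose that $\Fcal_D$ vanishes on $V^-$, say. Since Herglotz waves are analytic, the space $\Acal^{-1}\Bcal V^-$ has infinite dimension. Its elements satisfy $\Bcal^*J=0$, and hence $\la\Acal J,J\ra=0$. Taking imaginary parts shows that $q$ is real. If $\epsr>0$, then $q^{-1}>0$ or $q^{-1}<-1$, so $q^{-1}+\Ncal$ is uniformly definite. It differs from $\Acal$ by a compact operator, and an orthonormal sequence in our space gives a contradiction.

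Assume now that $\R^3\setminus\ol D$ is connected and that $\partial D$ is a null set. For $g\in V^-$, Rellich's lemma gives $E^s=0$ a.e.\ outside $D$. Thus $\curl\curl E^s-\epsr E^s=q\chi_DE^i[g]$ in $\R^3$. We test with $p'\rme^{\rmi\zeta\cdot x}$, where $p',\zeta\in\C^3$, $\zeta\cdot\zeta=\epsr$, and $p'\cdot\zeta=0$. Since $g\in V^-$ is arbitrary, we obtain
\[
(p\cdot p')\int_D\rme^{\rmi(\theta+\zeta)\cdot x}\dd x=0
\]
for all $\theta\in S^2$ and all $p\ne0$ with $\rmi\theta\times p=-p$. As $p\cdot p=0\neq\zeta\cdot\zeta$, the vectors $p$ and $\zeta$ are not parallel, and we can choose $p'$ with $p\cdot p'\neq0$. So the integral vanishes. By analyticity it also vanishes for complex $\theta$ with $\theta\cdot\theta=1$. The map $(\theta,\zeta)\mapsto\theta+\zeta$ is a submersion wherever $\theta$ and $\zeta$ are not parallel. Hence the entire Fourier transform of $\chi_D$ vanishes on an open subset of $\C^3$, which is impossible.
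\end{proof}

Thus, for a passive material with $\epsr\notin\{-1,0,1\}$, admissible maximally em-chiral scatterers exist if and only if $\epsr<0$.

\begin{remark}
Theorem~\ref{thm:main} also applies to $\Fcal=0$, and to the far field operator of any perfectly conducting Lipschitz obstacle compactly contained in $B_{\widehat R}$. Next let $\Fn$ have the eigenvalue $\rmi$ on $g^+_{1,0}$, the eigenvalue $(1+\rmi)/2$ on $g^-_{1,0}$ and $g^-_{1,1}$, and vanish on their orthogonal complement. The resulting object has $\chi_\HS=0<\chi_2$. So the equivalence of $\chi_\HS=0$ and $\chi_2=0$ stated in \cite[Sec.~3]{FGKR23} does not hold for all admissible scatterers.~\hfill$\lozenge$
\end{remark}

\section{Resonant necklaces}
\label{sec:neck}

From now on $\epsr<0$ and $\epsr\ne-1$, so that $n_*:=-1/q\in(0,1)\setminus\{1/2\}$. It is convenient to work with standing waves and real fields. For a real constant $\gamma_0$, to be fixed in Section~\ref{sec:design}, let
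\begin{equation}
\label{eq:G}
G:=\Gout-(\rmi-\gamma_0)\Bcal\Bcal^*,\qquad\text{with kernel}\qquad\Gk(x)=(I+\nabla\nabla^\top)\frac{\cos|x|+\gamma_0\sin|x|}{4\pi|x|}.
\end{equation}
For bounded $x\neq0$ we have $|\nabla^l\Gk(x)|\le C_l|x|^{-3-l}$, and the kernel of $G+\Ncal$ satisfies the same bounds with $|x|^{-1-l}$.

Let $Q$ be an open subset of $U$, and let $A_Q:=q^{-1}-G$ on $L^2(Q)$. We call $Q$ \emph{regular on $U$} if $A_Q$ is injective and $A_QJ=u|_Q$ has a solution $J=T_Qu$ for every $u\in C^1(U)$, with $T_Q:C^1(U)\to L^2(Q)$ bounded. We call $T_Q$ the \emph{response} of $Q$ and identify it with the symmetric form $\la T_Qu,u'\ra$. Two norms will be needed,
\[
|T|_U:=\sup_{\|u\|_U,\|u'\|_U\le1}|\la Tu,u'\ra|,\qquad\|T\|_U:=\sup_{\|u\|_U\le1}\|Tu\|_{L^2}.
\]
The first controls the interaction with other objects, and the second controls the stored energy.

Let $\Gamma$ be a great circle of $S_\rho$, parametrized as $y(s)$ by the angle $s$. For a $2\pi$-periodic function $f$ with values in $\R^3$ we put
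\[
\ell_f(u):=\frac1{2\pi}\int_0^{2\pi}f(s)\cdot u(y(s))\dd s.
\]
A \emph{necklace} on $\Gamma$ is a union of ellipsoids with disjoint closures, centered at equidistant points of $\Gamma$.

\begin{proposition}
\label{pro:neck}
There are $C,\delta_0>0$, depending only on $\epsr$, $\gamma_0$, and positive lower and upper bounds for $\rho$, with the following property. Suppose that $0<\delta\le\delta_0$ with $M:=\delta^{-12}\in16\N$, that $|f|\le1$, and that $f$ is $1$-Lipschitz. Let $[\lambda_-,\lambda_+]$, $\lambda_-\le\lambda_+$, be disjoint from $(-\delta^{23},\delta^{23})$. Let $U$ be a tube around $\Gamma$ of radius at least $C\delta^{13}$.

Then there are necklaces $Q(z)\subseteq U$, $0\le z\le1$, of $M$ ellipsoids, and a continuous function $\lambda:[0,1]\to[\lambda_-,\lambda_+]$ with $\lambda(0)=\lambda_-$ and $\lambda(1)=\lambda_+$, such that $Q(z)$ is regular on $U$ and
\begin{equation}
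\label{eq:neck}
|T_{Q(z)}-\lambda(z)\,\ell_f\otimes\ell_f|_U\le C\delta\,|\lambda(z)|,\qquad\|T_{Q(z)}\|_U\le C\delta^{-22}|\lambda(z)|.
\end{equation}
The response is continuous in $z$ with respect to $|\cdot|_U$.
\end{proposition}

The point is that for $|\lambda|$ of order $\delta^{23}$ both the relative error and the bound on $\|T\|_U$ are $O(\delta)$.

\begin{proof}
\emph{Step 1: Geometry.} We may assume that $y(s)=\rho\,O(s)e_1$, where $O(s)$ is the rotation by $s$ about $e_3$. Put
\[
\kappa:=\delta^3,\qquad\eta:=\delta^8,\qquad h:=\delta^{12}=1/M,\qquad\sigma:=\delta^{14},\qquad a:=(4\pi)^{1/3}2\pi\rho\,\delta h,
\]
and $s_j:=2\pi jh$, $y_j:=y(s_j)$ for $j\in\Z/M\Z$. Let $\Bref$ be the ball of volume one around the origin, and let $L_t$ be the matrices from Lemma~\ref{lmm:ell}. Given $p=(p_j)$ with $p_j\in\R^3$ and $|p_j|\le1$, the $j$th ellipsoid is
\[
y_j+aO_jL_{t_j}\Bref,\qquad t_j:=\kappa p_{j3},\qquad O_j:=O(s_j)\exp([e_3\times p_j]_\times),
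\]
where $[\omega]_\times x:=\omega\times x$. Thus $p_{j1},p_{j2}$ tilt the ellipsoid and $p_{j3}$ detunes it. The closures are disjoint for small $\delta$. The total volume is $|Q|=Ma^3=\kappa h_1^2$, where $h_1:=(4\pi)^{1/2}(2\pi\rho)^{3/2}h$.

The map $J\mapsto\bigl(a^{3/2}O_j^\top J(y_j+aO_jL_{t_j}\cdot)\bigr)_j$ is unitary from $L^2(Q)$ onto $\Xcal:=L^2(\Bref)^M$. It turns $A_Q$ into a self-adjoint block matrix $A(p)$. The $j$th diagonal block depends only on $t_j$ and equals $\Ncal_{t_j}-n_*+O(a^2)$. Here $\Ncal_t$ is the compression to $\Bref$ of the multiplier $(L_t^{-1}\xi)(L_t^{-1}\xi)^\top/|L_t^{-1}\xi|^2$, which is smooth in $t$ in the operator norm. The first two $t$-derivatives of the remainder are $O(a^2)$ as well. For $i\ne j$ the block has the kernel
\begin{equation}
\label{eq:offdiag}
-a^3O_i^\top\Gk(y_i-y_j+aO_iL_{t_i}\xi-aO_jL_{t_j}\xi')\,O_j.
\end{equation}
This kernel and its first two $p$-derivatives are $O(\kappa|i-j|^{-3})$, where $|i-j|$ is the cyclic distance. Schur's test gives
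\begin{equation}
\label{eq:deriv}
\|A'(p)[v]\|\le C\kappa|v|_\infty,\qquad\|A''(p)[v,v]\|\le C\kappa|v|_\infty^2.
\end{equation}

Let $e\in L^2(\Bref)$ be the constant field $e_3$, so that $\Ncal_te=(n_*+t)e$. Consider a uniform configuration $p^0=(\tau e_3)_j$. For $x=(x_je)_j$ and $x'=(x'_je)_j$ with real $x_j,x_j'$ we claim that
\begin{equation}
\label{eq:first}
\la A'(p^0)[v]x,x'\ra=\kappa\sum_jv_{j3}x_jx_j'+O(\delta\kappa|v|_\infty\|x\|\|x'\|).
\end{equation}
The diagonal blocks give the sum. Dropping the terms of size $a$ from the argument of $\Gk$ changes \eqref{eq:offdiag} and its derivative by $O(\delta\kappa|i-j|^{-4})$. The remaining matrix element is $-a^3O_ie_3\cdot\Gk(y_i-y_j)O_je_3$. Its derivative at $p^0$ vanishes, because $e_3$ is an eigenvector of the symmetric matrix $\Gk(y_i-y_j)$ and the derivative of $O_je_3$ is orthogonal to $e_3$. This proves \eqref{eq:first}.

\emph{Step 2: The uniform necklace.} The matrix $A_0:=A(p^0)$ is block circulant. On sequences $(\rme^{\rmi j\vartheta}\psi)_j$ with $\vartheta\in2\pi h\Z\cap(-\pi,\pi]$ it acts through self-adjoint operators $\widehat A(\vartheta)$ on the complexification of $L^2(\Bref)$. These satisfy $\widehat A(-\vartheta)=\ol{\widehat A(\vartheta)}$ and
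\[
\widehat A(\vartheta)=\Ncal_0-n_*+O(\kappa),\qquad\|\widehat A(\vartheta)-\widehat A(\vartheta')\|\le C\kappa|\vartheta-\vartheta'|.
\]
For $x\perp e_3$ we have $e_3\cdot\Gk(x)e_3=-(1+O(|x|^2))/(4\pi|x|^3)$. So the $e,e$ element of the block \eqref{eq:offdiag} at distance $l=|i-j|$ is $\kappa l^{-3}(1+O(\delta+l^2h^2))$. Summing over $l$ gives
\begin{equation}
\label{eq:symbol}
\la\widehat A(\vartheta)e,e\ra=\kappa\bigl(\tau+\Lambda(\vartheta)+O(\delta)\bigr),\qquad\Lambda(\vartheta):=2\sum_{l\ge1}\frac{\cos l\vartheta}{l^3},
\end{equation}
where the term $O(\delta)$ also has Lipschitz constant $O(\delta)$ in $\vartheta$. The function $\Lambda''(\vartheta)=2\log(2\sin(\vartheta/2))$ is strictly increasing on $(0,\pi)$, and $\Lambda'(0)=\Lambda'(\pi)=0$. Hence $\Lambda'<0$ on $(0,\pi)$. In particular $\Lambda_0:=\Lambda(0)-\Lambda(\pi/2)>0$, and $|\Lambda(\vartheta)-\Lambda(\pi/2)|\ge c|\vartheta-\pi/2|$ on $[0,\pi]$.

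By Lemma~\ref{lmm:ell}, the spectrum of $\widehat A(\vartheta)$ in a fixed neighborhood of zero consists of one simple eigenvalue $\mu(\vartheta)=\kappa(\tau+\Lambda(\vartheta)+O(\delta))$, with a unit eigenvector $\psi_\vartheta=e+O(\kappa)$. By continuity we can fix $\tau=-\Lambda(\pi/2)+O(\delta)\in(0,1/2)$ such that $\mu(\pm\pi/2)=0$. The identity
\[
\mu(\vartheta)\la\psi_\vartheta,\psi_{\pi/2}\ra=\la(\widehat A(\vartheta)-\widehat A(\pi/2))\psi_\vartheta,\psi_{\pi/2}\ra,
\]
the two Lipschitz bounds, and the evenness of $\mu$ now yield
\begin{equation}
\label{eq:gap}
|\mu(\vartheta)|\ge c\kappa\,\bigl||\vartheta|-\pi/2\bigr|.
\end{equation}

We split $\Xcal=\Xcal_0\oplus\Xcal_1\oplus\Xcal_2$ orthogonally, with projections $P_0,P_1,P_2$. Here $\Xcal_0:=\ker A_0$, and $\Xcal_0\oplus\Xcal_1$ consists of the sequences with frequencies $||\vartheta|-\pi/2|<\pi/8$. By \eqref{eq:gap}, the inverse of $A_0$ has norm at most $C/(\kappa h)$ on $\Xcal_1$ and at most $C/\kappa$ on $\Xcal_2$. With $c_j:=\cos(\pi j/2)$, the space $\Xcal_0$ has a real orthonormal basis
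\begin{equation}
\label{eq:phi}
\phi=\sqrt{2h}\,(c_je)_j+O(\kappa),\qquad\phi'=\sqrt{2h}\,(\sin(\pi j/2)e)_j+O(\kappa).
\end{equation}

\emph{Step 3: Modulation.} By Jackson's theorem there is a real trigonometric polynomial $\tilde f$ of degree at most $M/16$ with
\begin{equation}
\label{eq:ftilde}
\tilde f(s)=\diag(1,1,-\Lambda_0)\,O(s)^\top f(s)+O(h).
\end{equation}
We write $\tilde f_j:=\tilde f(s_j)$, and for $|\zeta|\le1/2$ we choose
\[
p_j:=\tau e_3+\eta\,c_j\tilde f_j+\sigma(\zeta+1-c_j^2)e_3.
\]
The second term will couple $\phi$ to smooth fields. The third separates $\phi$ from $\phi'$ and tunes the resonance. By \eqref{eq:deriv},
\[
A(p)=A_0+\eta W+\sigma Y+O(\kappa\eta^2),
\]
where $W:=A'(p^0)[(c_j\tilde f_j)_j]$ and $Y:=A'(p^0)[((\zeta+1-c_j^2)e_3)_j]$ have norm $O(\kappa)$. By invariance under cyclic shifts, $A'(p^0)[(\rme^{\rmi j\vartheta'}v)_j]$ maps frequency $\vartheta$ to $\vartheta+\vartheta'$. All frequencies of $(c_j\tilde f_j)_j$ lie within $\pi/8$ of $\pm\pi/2$. Therefore $W$ maps $\Xcal_0\oplus\Xcal_1$ into $\Xcal_2$. Moreover, \eqref{eq:first} and \eqref{eq:phi} show that $\kappa^{-1}P_0YP_0=\diag(\zeta,\zeta+1)+O(\delta)$ in the basis $\phi,\phi'$.

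We rescale with
\[
\Omega:=\kappa^{-1/2}(\sigma^{-1/2}P_0+h^{-1/2}P_1+P_2).
\]
Since $\eta/\sqrt\sigma=\sqrt{\sigma/h}=\delta$, the preceding facts give
\begin{equation}
\label{eq:scaled}
\widetilde A:=\Omega A(p)\Omega=\diag(\zeta,\zeta+1)\oplus\frac{A_0|_{\Xcal_1}}{\kappa h}\oplus\frac{A_0|_{\Xcal_2}}{\kappa}+O(\delta).
\end{equation}
Let $H$ be the compression of $\widetilde A$ to $\phi^\perp$. It has a uniformly bounded inverse, which we extend by $H^{-1}\phi:=0$. The component $v$ of $\widetilde A\phi$ in $\phi^\perp$ satisfies
\begin{equation}
\label{eq:v}
\|v\|\le C\delta,\qquad P_2v=\delta\kappa^{-1}W\phi+O(\sqrt\sigma).
\end{equation}
The Schur complement $\omega(\zeta):=\la\widetilde A\phi,\phi\ra-\la H^{-1}v,v\ra=\zeta+O(\delta)$ is continuous in $\zeta$. Whenever it is nonzero, $\widetilde A$ is invertible and
\begin{equation}
\label{eq:schur}
\widetilde A^{-1}=H^{-1}+\omega(\zeta)^{-1}\,\Phi\otimes\Phi,\qquad\Phi:=\phi-H^{-1}v.
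\end{equation}

\emph{Step 4: Coupling to smooth fields.} Let $\|u\|_U\le1$, and let $b\in\Xcal$ represent $u|_Q$. Put $w_j:=O(s_j)^\top u(y_j)$ and $b^0:=a^{3/2}(w_j)_j$. Then $\|b-b^0\|\le C\eta|Q|^{1/2}$, and more precisely
\[
e_3\cdot b_j=a^{3/2}\bigl(w_{j3}+\eta c_j(\tilde f_{j1}w_{j1}+\tilde f_{j2}w_{j2})+O(\eta^2+a)\bigr).
\]
A cyclic shift changes $b^0$ by $O(h|Q|^{1/2})$, so $\|(I-P_2)b^0\|\le Ch|Q|^{1/2}$. Recalling that $|Q|=\kappa h_1^2$, we find $\|\Omega b\|\le Ch_1$, $\|(I-P_2)\Omega b\|\le C\delta h_1$, and
\begin{equation}
\label{eq:c1}
\la\phi,\Omega b\ra=\delta h_1\Bigl(\sqrt2\,h\sum_jc_j^2(\tilde f_{j1}w_{j1}+\tilde f_{j2}w_{j2})+O(\delta)\Bigr).
\end{equation}
For the frequencies in $\Xcal_2$, Step 2 gives $\kappa\widehat A(\vartheta)^{-1}=\Lambda_0^{-1}e\otimes e+O(\delta+|\rme^{\rmi\vartheta}-1|)$. Together with \eqref{eq:scaled} and the bound for the shift of $b^0$, this shows that
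\[
H^{-1}\Omega b=\kappa A_0^{-1}P_2\Omega b+O(\delta h_1)=\kappa^{-1/2}a^{3/2}\Lambda_0^{-1}(w_{j3}e)_j+O(\delta h_1).
\]
Using \eqref{eq:v}, \eqref{eq:phi}, and \eqref{eq:first}, we obtain
\begin{equation}
\label{eq:c2}
\la v,H^{-1}\Omega b\ra=\delta h_1\Bigl(\sqrt2\,h\,\Lambda_0^{-1}\sum_jc_j^2\tilde f_{j3}w_{j3}+O(\delta)\Bigr).
\end{equation}
We subtract \eqref{eq:c2} from \eqref{eq:c1} and insert \eqref{eq:ftilde}. The result is a Riemann sum over the even indices,
\[
\la\Phi,\Omega b\ra=\delta h_1\Bigl(\sqrt2\,h\sum_jc_j^2f(s_j)\cdot u(y_j)+O(\delta)\Bigr)=\frac{\delta h_1}{\sqrt2}\bigl(\ell_f(u)+O(\delta)\bigr).
\]
Put $\lambda:=\delta^2h_1^2/(2\omega(\zeta))$. Since $A(p)^{-1}=\Omega\widetilde A^{-1}\Omega$ and $\|\Omega\|=\delta^{-17/2}$, formula \eqref{eq:schur} yields
\[
|T_Q-\lambda\,\ell_f\otimes\ell_f|_U\le C(\delta^{24}+\delta|\lambda|),\qquad\|T_Q\|_U\le C\delta^{-17/2}(\delta^{12}+\delta^{-13}|\lambda|).
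\]
For $|\lambda|\ge\delta^{23}$ this implies \eqref{eq:neck}.

Finally, $[\lambda_-,\lambda_+]$ corresponds to a compact interval of nonzero values of $\omega$ of size $O(\delta^3)$. Since $\omega(-1/2)<-1/4$ and $\omega(1/2)>1/4$, some subinterval of $[-1/2,1/2]$ is mapped onto it, with endpoints going to endpoints. We parametrize this subinterval by $z\in[0,1]$. Both $A(p)$ and $b$ are continuous in $\zeta$, the latter uniformly in $u$, so the response is continuous in $z$.
\end{proof}

\section{Exact shape design}
\label{sec:design}

Throughout this section $\Fcal$ satisfies (i) of Theorem~\ref{thm:main}.

\subsection{The target response}

The operator $\Fn$ is compact and normal, and its nonzero eigenvalues have the form $1/(x_j-\rmi)$ with $x_j\in\R$. We fix a real $\gamma_0$ different from all $x_j$ and define the reactance operator
\begin{equation}
\label{eq:K}
\Kcal:=\Fn\bigl(I+(\rmi-\gamma_0)\Fn\bigr)^{-1}=\Fn-(\rmi-\gamma_0)\Fn\bigl(I+(\rmi-\gamma_0)\Fn\bigr)^{-1}\Fn.
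\end{equation}
Its nonzero eigenvalues are $1/(x_j-\gamma_0)$, so it is self-adjoint. Its matrix is symmetric, and hence real. By \eqref{eq:decay} and the last expression in \eqref{eq:K}, the numbers $K_{\alpha\beta}:=(2|\alpha|+1)!!\,(2|\beta|+1)!!\,\Kcal_{\alpha\beta}$ satisfy
\begin{equation}
\label{eq:Kdecay}
|K_{\alpha\beta}|\le Cr^{|\alpha|+|\beta|}.
\end{equation}

\begin{lemma}
\label{lmm:reduce}
If $D\subseteq B_R$ is regular on $\ol{B_R}$ and $\la T_Du_\alpha,u_\beta\ra=K_{\alpha\beta}$ for all $\alpha,\beta$, then $D$ is admissible in $B_R$ and $\Fcal_D=\Fcal$.
\end{lemma}

\begin{proof}
The assumption says that $\Bcal^*T_D\Bcal=\Kcal$. By \eqref{eq:G} and the injectivity of $A_D$, equation \eqref{eq:vie} is equivalent to
\[
J=T_D\bigl(E^i+(\rmi-\gamma_0)\Bcal g\bigr),\qquad\bigl(I-(\rmi-\gamma_0)\Kcal\bigr)g=\Bcal^*T_DE^i,
\]
with $g=\Bcal^*J$. The second equation is uniquely and stably solvable because $\Kcal$ is self-adjoint. Hence $D$ is admissible, and $\Fn_D=(I-(\rmi-\gamma_0)\Kcal)^{-1}\Kcal=\Fn$.
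\end{proof}

We choose $r<r_0<r_1<r_2<\min\{\widehat R,r_1^2/r_0\}$ such that no $j_n$ vanishes on $[r_0,r_2]$, and we put $U_0:=\ol{B_{r_1}}$. Let $\varphi_\alpha$ be the vector measure on $S_{r_0}$ with density $u_\alpha/\|u_\alpha\|^2_{L^2(S_{r_0})}$. By \eqref{eq:multipole} and \eqref{eq:Kdecay}, the series
\[
T_*u:=\sum_{\alpha,\beta}K_{\alpha\beta}\la\varphi_\alpha,u\ra\varphi_\beta
\]
converges absolutely to a measure on $S_{r_0}$. It defines a bounded symmetric form on $C^1(U_0)$ with $\la T_*u_\alpha,u_\beta\ra=K_{\alpha\beta}$.

For $\rho\in(r_1,r_2)$ let $\Hcal_\rho$ be the space of real series $u=\sum x_\alpha u_\alpha$ that converge in $L^2(S_\rho)$. By \eqref{eq:multipole},
\begin{equation}
\label{eq:interior}
\|u\|_{\ol{B_{\rho'}}}\le C(\rho-\rho')^{-5}\|u\|_{L^2(S_\rho)},\qquad r_1\le\rho'<\rho.
\end{equation}
A necklace senses only the values of the total field. We therefore need a sphere on which these values determine $u$.

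\begin{lemma}
\label{lmm:radius}
There are $R\in(r_1,r_2)$ and $c_*>0$ such that, for all $\rho$ sufficiently close to $R$,
\[
\|u+GT_*u\|_{L^2(S_\rho)}\ge c_*\|u\|_{L^2(S_\rho)}\qquad\text{for all }u\in\Hcal_\rho.
\]
\end{lemma}

\begin{proof}
Call $\rho\in(r_1,r_2)$ \emph{exceptional} if $v=u+GT_*u$ vanishes on $S_\rho$ for some nonzero $u\in\Hcal_\rho$. By the addition theorem \cite[Sec.~6.5]{CK19}, the part of degree $n$ of $GT_*u$ on $S_\rho$ is $O(n^C(r_0/\rho)^n)$. So the series of such a field $u$ converges in $B_{\rho^2/r_0}$, and $v$ is a smooth solution of Maxwell's equations on the shell $\Sigma:=\{r_1\le|x|\le r_2\}$. It does not vanish identically there. Otherwise the radiating field $\Gout T_*u$ would extend from $|x|\ge r_1$ to an entire solution and would be zero. Its far field pattern $4\pi\Bcal^*T_*u$ would vanish too, and \eqref{eq:G} would give $u=0$.

Let $v,v'$ be two such fields, possibly for different radii. We apply Green's formula after mollifying $T_*u$ and $T_*u'$. By the symmetry of $G$ and of $T_*$, for every $\rho\in(r_1,r_2)$,
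\begin{equation}
\label{eq:green}
\int_{S_\rho}\hat x\cdot(v\times\curl v'-v'\times\curl v)\dd s=\la T_*u,u'\ra-\la T_*u',u\ra=0.
\end{equation}
Suppose that every $\rho$ is exceptional, with field $v_\rho$. The uncountable set of pairs $(\rho,v_\rho)$ in the separable space $\R\times C^1(\Sigma)$ contains a non-isolated point. So there are $\rho_i\to\rho$, $\rho_i\ne\rho$, with $v_{\rho_i}\to v_\rho$ in $C^1(\Sigma)$. On $S_\rho$ we have $v_\rho=0$, $\curl v_\rho=\hat x\times\partial_rv_\rho$, and $v_{\rho_i}/(\rho-\rho_i)\to\partial_rv_\rho$. Thus \eqref{eq:green} gives $\int_{S_\rho}|\curl v_\rho|^2\dd s=0$. By Holmgren's theorem $v_\rho=0$ in $\Sigma$, a contradiction.

Let $R$ be a radius that is not exceptional. If the estimate fails, there are $\rho_i\to R$ and unit vectors $u_i\in\Hcal_{\rho_i}$ with $\|u_i+GT_*u_i\|_{L^2(S_{\rho_i})}\to0$. Along a subsequence all coefficients converge, and $u_i\to u\in\Hcal_R$ in $C^1(U_0)$. Hence $u_i(\rho_i\,\cdot)\to-(GT_*u)(R\,\cdot)$ in $L^2(S^2)$. This limit is nonzero, and comparison in each degree shows that it equals $u(R\,\cdot)$. Then $R$ is exceptional, a contradiction.
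\end{proof}

We fix this $R$ from now on.

\subsection{Multiple scattering and a first approximation}

The kernel bounds give a constant $C_G$ such that
\begin{equation}
\label{eq:CG}
\|GJ\|_{U'}\le C_Gd^{-5}\|J\|_{C^1(U)'}\qquad\text{if }U,U'\subseteq\ol{B_R},\quad\dist(U,U')\ge d,\quad0<d\le1.
\end{equation}
Let $Q_\nu$ be regular on $U_\nu\subseteq\ol{B_R}$ with response $T_\nu$, for finitely or infinitely many $\nu=0,1,\dots$. Suppose that $\dist(U_\nu,U_{\nu'})\ge d_\nu$ for all $\nu'\ne\nu$, where $0<d_\nu\le1$. The exciting fields $v_\nu\in C^1(U_\nu)$ are governed by the Foldy--Lax system
\begin{equation}
\label{eq:foldy}
v_\nu=u+\sum_{\nu'\ne\nu}GT_{\nu'}v_{\nu'}\qquad\text{on }U_\nu.
\end{equation}

\begin{lemma}
\label{lmm:foldy}
Suppose that $\sum_\nu\|T_\nu\|_{U_\nu}<\infty$ and that, for some $\Theta\ge1$,
\[
C_Gd_0^{-5}|T_0|_{U_0}\le\Theta,\qquad\mathsf s:=C_G\sum_{\nu\ge1}d_\nu^{-9}|T_\nu|_{U_\nu}\le\frac1{4\Theta}.
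\]
Put $\tn v:=\max\{2\Theta\|v_0\|_{U_0},\sup_{\nu\ge1}d_\nu^4\|v_\nu\|_{U_\nu}\}$, and $\tn u:=\tn{(u|_{U_\nu})_\nu}$. Then \eqref{eq:foldy} has a unique solution with $\tn v<\infty$, and
\begin{equation}
\label{eq:foldybound}
\tn v\le4\tn u,\qquad\|v_\nu-u\|_{U_\nu}\le3\tn u,\qquad\|v_0-u\|_{U_0}\le4\mathsf s\tn u.
\end{equation}
The set $D=\bigcup Q_\nu$ is regular on every closed ball containing all $U_\nu$, and $T_Du=\sum_\nu T_\nu v_\nu$.
\end{lemma}

\begin{proof}
By \eqref{eq:CG}, the terms with $\nu'\ge1$ in \eqref{eq:foldy} have total norm at most $\mathsf s\tn v$, and the term with $\nu'=0$ has norm at most $\tn v/2$. So the sum defines an operator of norm at most $3/4$ with respect to $\tn\cdot$. This gives unique solvability and \eqref{eq:foldybound}. In particular the $\|v_\nu\|_{U_\nu}$ are uniformly bounded. Hence $J=\sum T_\nu v_\nu$ converges in $L^2(D)$, depends boundedly on $u$, and solves $A_DJ=u$.

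If $A_DJ=0$, put $J_\nu:=J\chi_{Q_\nu}$ and $v_\nu:=G(J-J_\nu)$. Then $\|v_\nu\|_{U_\nu}\le Cd_\nu^{-4}\|J\|_{L^1}$ and $J_\nu=T_\nu v_\nu$. Thus $v$ has finite norm and solves \eqref{eq:foldy} with $u=0$, and so $J=0$.
\end{proof}

The target $T_*$ need not be small. We first approximate it by finitely many necklaces whose mutual interactions are made to cancel.

\begin{lemma}
\label{lmm:core}
For every $\epsilon>0$ there is a finite union $Q_0\subseteq U_0$ of ellipsoids with disjoint closures that is regular on $U_0$ and whose response satisfies $|T_0-T_*|_{U_0}\le\epsilon$.
\end{lemma}

\begin{proof}
We truncate the series for $T_*$, replace the measures $\varphi_\alpha$ by Riemann sums, and use
\begin{equation}
\label{eq:polar}
2(\ell\otimes\ell'+\ell'\otimes\ell)=(\ell+\ell')\otimes(\ell+\ell')-(\ell-\ell')\otimes(\ell-\ell').
\end{equation}
It then suffices to approximate $\sum_{\nu=1}^n\lambda_\nu\ell_\nu\otimes\ell_\nu$, where $\lambda_\nu\ne0$ and $\ell_\nu(u)=a_\nu\cdot u(x_\nu)+a'_\nu\cdot u(x'_\nu)$ with $x_\nu,x'_\nu\in S_{r_0}$. After moving the points slightly, each pair determines a great circle $\Gamma_\nu$, no three of these circles have a common point, and no $x_\nu$ or $x_\nu'$ lies on another circle. For $\nu\ne\nu'$ choose $z_{\nu\nu'}=z_{\nu'\nu}\in\Gamma_\nu\cap\Gamma_{\nu'}$.

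For small $t>0$ the circles $(1+\nu t)\Gamma_\nu$ are disjoint. They carry the functionals
\[
\ell^t_\nu(u):=\ell_\nu\bigl(u((1+\nu t)\,\cdot)\bigr)+\sum_{\nu'\ne\nu}b_{\nu\nu'}\,z_{\nu\nu'}\cdot u\bigl((1+\nu t)z_{\nu\nu'}\bigr).
\]
For $\nu\ne\nu'$ and bounded real $b$, their interaction is
\[
Z_{\nu\nu'}:=\la\ell^t_\nu,G\ell^t_{\nu'}\ra=\la\ell_\nu,G\ell_{\nu'}\ra+b_{\nu\nu'}b_{\nu'\nu}\;z_{\nu\nu'}\cdot\Gk\bigl((\nu-\nu')tz_{\nu\nu'}\bigr)z_{\nu\nu'}+O(t+|b|_\infty).
\]
The coefficient of $b_{\nu\nu'}b_{\nu'\nu}$ is at least $ct^{-3}$. So we can choose $b=O(t^{3/2})$ such that the first two terms cancel for every pair. Then $\ell^t_\nu\to\ell_\nu$ in $C^1(U_0)'$ and $Z\to0$ as $t\to0$, where $Z_{\nu\nu}:=0$. Both limits persist if, for each $t$, we replace the point masses by sufficiently narrow hat functions on the circles.

Take disjoint tubes $U_\nu\subseteq U_0$ around the circles, and consider \eqref{eq:foldy} for $1\le\nu\le n$ with $T_\nu=\lambda_\nu\ell^t_\nu\otimes\ell^t_\nu$. With $\mathsf L:=\diag(\lambda_\nu)$, this system is boundedly invertible whenever $I-Z\mathsf L$ is invertible. Its total response is then
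\[
\sum_{\nu,\nu'}\bigl(\mathsf L(I-Z\mathsf L)^{-1}\bigr)_{\nu\nu'}\,\ell^t_\nu\otimes\ell^t_{\nu'},
\]
which is as close to $\sum\lambda_\nu\ell_\nu\otimes\ell_\nu$ as we wish if $t$ is small. We fix such a $t$. After rescaling the densities, Proposition~\ref{pro:neck} with $\lambda_-=\lambda_+$ and $\delta\to0$ provides necklaces whose responses converge to these $T_\nu$ in $|\cdot|_{U_\nu}$. For small $\delta$ the finite system \eqref{eq:foldy} remains invertible, and its total response converges. The union of the necklaces is regular by the argument of Lemma~\ref{lmm:foldy}.
\end{proof}

\subsection{The correcting layers}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (i)$\Rightarrow$(ii)]
Put
\[
d_0:=\min\{1,(R-r_1)/2\},\qquad\Theta:=1+C_Gd_0^{-5}(|T_*|_{U_0}+1).
\]
For $m\ge m_0$ let $R_m:=R-1/m$ and $\Sigma_m:=\{R_m\le|x|\le R_m+2^{-m}\}$. If $m_0$ is large, then $\Sigma_m\subseteq B_R$, its distance from $U_0$ is at least $d_0$, and its distance from the other shells is at least $1/(2m^2)$.

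We will first fix $m_0$ and then take $Q_0$ from Lemma~\ref{lmm:core} with a sufficiently small $\epsilon\le2^{-m_0}$. The constants $c,C$ below do not depend on $m$, $m_0$, or $Q_0$. Starting from $D_{m_0-1}:=Q_0$, we obtain $D_m$ from $D_{m-1}$ by adding a \emph{layer} of finitely many necklaces, such that the following holds.
\begin{itemize}
\item[(A$_m$)] The tubes $U_\nu$ of the layer lie in $\Sigma_m$, and their mutual distances are at least $d_\nu:=2^{-60m}$. Summed over the layer, $C_G\sum d_\nu^{-9}|T_\nu|_{U_\nu}\le2^{-m}$ and $\sum\|T_\nu\|_{U_\nu}\le2^{-m}$.
\item[(B$_m$)] $\la T_{D_m}u_\alpha,u_\beta\ra=K_{\alpha\beta}$ for all $|\alpha|,|\beta|\le2^m$.
\end{itemize}
Under the conditions (A), Lemma~\ref{lmm:foldy} applies with $\mathsf s\le2^{1-m_0}$.

Suppose that $D':=D_{m-1}$ has been constructed, and let $N:=2^m$. In Steps 1 to 4 all degrees are at most $N$, so there are $O(N^2)$ indices $\alpha$. We write $|\cdot|_\infty$ for the largest modulus of the entries of a vector or matrix. By \eqref{eq:multipole}, the fields $\hat u_\alpha:=R_m^{-|\alpha|}u_\alpha$ have $C^1$ norm at most $CN^3$ on the ball of radius $R_m+1/N$.

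\emph{Step 1: The defect.} We must remove the symmetric matrix
\[
X_{\alpha\beta}:=\la T_*\hat u_\alpha,\hat u_\beta\ra-\la T_{D'}\hat u_\alpha,\hat u_\beta\ra.
\]
For $m=m_0$ we have $|X|_\infty\le CN^6\epsilon$. For $m>m_0$, condition (B$_{m-1}$) shows that $X_{\alpha\beta}=0$ unless $|\alpha|+|\beta|>N/2$. By Lemma~\ref{lmm:foldy}, both forms have norm at most $C$ on the ball of radius $R_m-1/(2m^2)$. Hence \eqref{eq:multipole} gives
\begin{equation}
\label{eq:defect}
|X|_\infty\le CN^6\exp(-cN/m^2)\qquad\text{for }m>m_0.
\end{equation}

\emph{Step 2: Two-point functionals span all corrections.} The new layer is exposed to the total fields $\tilde u_\alpha:=\hat u_\alpha+GT_{D'}\hat u_\alpha$. By \eqref{eq:CG} and \eqref{eq:foldybound}, $\|\tilde u_\alpha\|_{\Sigma_m}\le CN^3$.

Let $u$ be a linear combination of the $\hat u_\alpha$. On a tube of layer $l<m$, estimate \eqref{eq:interior} gives $\|u\|_{U_\nu}\le Cl^{10}\|u\|_{L^2(S_{R_m})}$. The weight $d_\nu^4$ absorbs the factor $l^{10}$, so $\tn u\le C\|u\|_{L^2(S_{R_m})}$. We write
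\[
T_{D'}u-T_*u=(T_0-T_*)u+T_0(v_0-u)+\sum_{\nu\ge1}T_\nu v_\nu
\]
and deduce from \eqref{eq:CG} and \eqref{eq:foldybound} that $\|GT_{D'}u-GT_*u\|_{\Sigma_m}\le C2^{-m_0}\|u\|_{L^2(S_{R_m})}$. For large $m_0$, Lemma~\ref{lmm:radius} and \eqref{eq:multipole} therefore yield
\[
\Bigl\|\sum_\alpha x_\alpha\tilde u_\alpha\Bigr\|^2_{L^2(S_{R_m})}\ge c\sum_\alpha x_\alpha^2.
\]
So the $\tilde u_\alpha$ have a biorthogonal system in $L^2(S_{R_m})$ whose elements have norm at most $C$.

Partition $S_{R_m}$ into $O(N^{12})$ cells of diameter at most $N^{-6}$, and choose a node in each cell. Concentrating the biorthogonal densities at the nodes changes their pairings with the $\tilde u_\beta$ by $O(N^{-3})$. This perturbation of the identity matrix has row sums $O(N^{-1})$. Inverting the perturbed matrix, we obtain measures $\varphi^\circ_\alpha$ on the nodes, of total variation at most $C$, with $\la\varphi^\circ_\alpha,\tilde u_\beta\ra=\delta_{\alpha\beta}$.

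Let $\ell_1,\dots,\ell_n$, $n\le CN^{24}$, be all functionals $u\mapsto e_a\cdot u(x)\pm e_b\cdot u(x')$ with nodes $x,x'$ and $1\le a,b\le3$. For $y\in\R^n$ define
\[
(\Mcal y)_{\alpha\beta}:=\sum_{i=1}^ny_i\,\ell_i(\tilde u_\alpha)\,\ell_i(\tilde u_\beta).
\]
Given a real symmetric matrix $X'$, we expand $\sum X'_{\alpha\beta}\varphi^\circ_\alpha\otimes\varphi^\circ_\beta$ by means of \eqref{eq:polar}. This defines a linear map $\Rcal$ with
\begin{equation}
\label{eq:right}
\Mcal\Rcal X'=X',\qquad|\Rcal X'|_\infty\le CN^4|X'|_\infty.
\end{equation}

\emph{Step 3: The layer.} Put
\[
d:=N^{-60},\qquad\delta:=d^5,\qquad\lambda_0:=(4\pi)^{-2}d^4\delta^{23}.
\]
For each $i$ take two copies of a great circle through the nodes of $\ell_i$. Dilate these $2n$ circles to the distinct radii $R_m+3jd$, $1\le j\le2n$. The tubes of radius $d$ around them lie in $\Sigma_m$ and have mutual distances at least $d$. If $s_1,s_2$ are the angles of the two nodes, we use on both copies the periodic density
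\[
f(s):=\tfrac12\bigl((d-|s-s_1|)_+\,e_a\pm(d-|s-s_2|)_+\,e_b\bigr).
\]
Then $4\pi d^{-2}\ell_f=\ell_i+O(N^{24}d)$ in $C^1(\Sigma_m)'$.

We apply Proposition~\ref{pro:neck} with the interval $[\delta^{23},3\delta^{23}]$ on the first copy, and with the single value $-2\delta^{23}$ on the second. Since $\delta d^{-4}=d$, the two responses add up to
\begin{equation}
\label{eq:pair}
\lambda_0\,y_i(z_i)\,\ell_i\otimes\ell_i+O(\lambda_0N^{24}d)\qquad\text{with respect to }|\cdot|_{\Sigma_m}.
\end{equation}
Here $y_i:[0,1]\to[-1,1]$ is continuous, $y_i(0)=-1$, and $y_i(1)=1$. Each necklace has $|T_\nu|_{U_\nu}\le Cd^{115}$ and $\|T_\nu\|_{U_\nu}\le Cd^5$. So (A$_m$) holds for every $z\in[0,1]^n$ if $m_0$ is large. Let $D(z)$ be the union of $D'$ and this layer.

\emph{Step 4: Exact matching.} Let $v_\nu$ be the exciting fields in $D(z)$ for $u=\hat u_\alpha$. Let $J$ be the sum of the currents $J_\nu=T_\nu v_\nu$ over the new layer. The current on $D'$ is $T_{D'}(\hat u_\alpha+GJ)$. By the symmetry of $T_{D'}$ and $G$,
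\[
\la T_{D(z)}\hat u_\alpha,\hat u_\beta\ra-\la T_{D'}\hat u_\alpha,\hat u_\beta\ra=\la J,\tilde u_\beta\ra=\sum_{\nu\text{ new}}\la T_\nu v_\nu,\tilde u_\beta\ra.
\]
On the new tubes, $v_\nu=\tilde u_\alpha+GT_{D'}GJ+G(J-J_\nu)$. Since $\|v_\nu\|_{U_\nu}\le CN^3$, the estimates \eqref{eq:CG} and \eqref{eq:foldybound} give $\|v_\nu-\tilde u_\alpha\|_{U_\nu}\le CN^{27}d^{110}$. Combining this with \eqref{eq:pair}, we obtain
\begin{equation}
\label{eq:update}
\bigl(\la T_{D(z)}\hat u_\alpha,\hat u_\beta\ra-\la T_{D'}\hat u_\alpha,\hat u_\beta\ra\bigr)_{\alpha\beta}=\lambda_0\Mcal y(z)+\Ecal(z),
\end{equation}
where $\Ecal(z)$ is real, symmetric, and continuous in $z$, and
\[
|\Ecal(z)|_\infty\le CN^{54}(\lambda_0d+d^{225})\le C\lambda_0N^{-6}.
\]
Now $\lambda_0$ is a constant times a fixed power of $1/N$, and $N=2^m$. If $m_0$ is large, then \eqref{eq:defect} gives $|X|_\infty\le\lambda_0N^{-6}$ for all $m>m_0$. Once $m_0$ is fixed, we choose $\epsilon$ so small that this also holds for $m=m_0$. By \eqref{eq:right}, the continuous map
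\[
\Psi(z):=y(z)-\lambda_0^{-1}\Rcal\bigl(X-\Ecal(z)\bigr),\qquad z\in[0,1]^n,
\]
differs from $y(z)$ by at most $CN^{-2}<1$ in each component. Thus $\Psi_i<0$ on the face $z_i=0$ and $\Psi_i>0$ on the face $z_i=1$. By the Poincar\'e--Miranda theorem, $\Psi$ has a zero $z$. Applying $\lambda_0\Mcal$ shows that the right hand side of \eqref{eq:update} equals $X$ there. So $D_m:=D(z)$ satisfies (B$_m$), and the induction is complete.

\emph{Step 5: The limit.} Let $D:=\bigcup_mD_m$. By (A) and Lemma~\ref{lmm:foldy}, $D$ is regular on $\ol{B_R}$. The response of $D_m$ is obtained from the system \eqref{eq:foldy} for $D$ by setting $T_\nu=0$ in all later layers. These truncated systems converge in the operator norm of $\tn\cdot$, and the omitted $\|T_\nu\|_{U_\nu}$ have sum at most $2^{-m}$. Hence $T_{D_m}u\to T_Du$ in $L^2$, and (B) gives $\la T_Du_\alpha,u_\beta\ra=K_{\alpha\beta}$ for all $\alpha,\beta$. By Lemma~\ref{lmm:reduce}, $D$ is admissible and $\Fcal_D=\Fcal$.

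Every compact subset of $B_R$ meets only finitely many of the ellipsoids. Every node of layer $m$ lies within $C2^{-m}$ of an ellipsoid of that layer. So the ellipsoids accumulate exactly at $S_R$.
\end{proof}

\begin{remark}[Finite clusters]
The truncation $D_m$ consists of at most $CN^C$ ellipsoids, where $N=2^m$, and it is admissible by the proof of Lemma~\ref{lmm:reduce}. Its reactance operator agrees with $\Kcal$ in all degrees up to $N$. By \eqref{eq:multipole} it follows that $\|\Fcal_{D_m}-\Fcal\|_\HS\le C^N/N!$. We have made no attempt to optimize the exponents.~\hfill$\lozenge$
\end{remark}

\section*{Conclusions}

At a fixed frequency, a lossless material with $\epsr<0$, $\epsr\neq-1$, produces exactly those far field operators that are permitted by reciprocity, conservation of energy, and the size of the object, provided that infinitely many components are allowed. In this class the upper bound for em-chirality is attained, with arbitrarily large total interaction cross section in an arbitrarily small ball. In the same class, em-achirality does not imply geometric achirality.

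We have not decided the cases $\epsr=-1$ and $\epsr=0$. It also remains open whether a geometrically chiral object with smooth boundary, or with positive permittivity, can be em-achiral.

\appendix
\section{An ellipsoid with a simple dipole resonance}
\renewcommand{\thesection}{\Alph{section}}

We use the following classical facts. On a smooth bounded domain, the essential spectrum of $\Ncal$ is contained in $\{0,1/2,1\}$, and the eigenfunctions with eigenvalues in $(0,1)$ are gradients of harmonic functions \cite{FP84}.

Consider an ellipsoid with distinct semi-axes $a_1,a_2,a_3$, and let $w(\tau):=\prod_j(\tau+a_j^2)^{1/2}$. The ellipsoidal harmonics form a basis of the harmonic polynomials; see \cite{Das12} or \cite[Ch.~XXIII]{WW27}. Each harmonic of degree $n\ge1$ corresponds to a Lam\'e function $E$, which we normalize by $E(0)=1$. It satisfies
\begin{equation}
\label{eq:lame}
4w(wE')'=(n(n+1)\tau+\mathrm{const})E,\qquad P(\tau):=E(\tau)^2=\prod_{i=1}^n(1+\tau/\beta_i).
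\end{equation}
Here $\min a_j^2\le\beta_i\le\max a_j^2$, and every $\beta_i$ that is not one of the $a_j^2$ occurs twice. Within each degree and symmetry class the constants in \eqref{eq:lame} are the simple eigenvalues of a finite matrix. So the Lam\'e functions depend analytically on the semi-axes as long as these remain distinct. Matching interior and exterior harmonics shows that the gradient of the harmonic is an eigenfunction of $\Ncal$ with eigenvalue
\begin{equation}
\label{eq:nu}
\nu(E)=w(0)E'(0)\int_0^\infty\frac{\dd\tau}{w(\tau)E(\tau)^2}.
\end{equation}
These numbers exhaust the eigenvalues in $(0,1)$, counted with multiplicity.

\begin{lemma}
\label{lmm:ell}
Let $n_*\in(0,1)\setminus\{1/2\}$. There is a smooth family $L_t$, $|t|\le t_0$, of positive diagonal matrices with determinant one such that $\Ncal e_3=(n_*+t)e_3$ on $L_t\Bref$, and such that $n_*$ is a simple isolated eigenvalue of $\Ncal$ on $L^2(L_0\Bref)$.
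\end{lemma}

\begin{proof}
Take the semi-axes $(1,b,s)$. The field $e_3$ corresponds to $P=1+\tau/s^2$, and its eigenvalue is
\[
\nu_3(b,s)=\frac12\int_0^\infty\frac{\dd\tau}{(1+\tau)^{3/2}(1+s^2\tau)^{1/2}(1+s^2\tau/b^2)^{1/2}}.
\]
This decreases from $1$ to $0$ in $s$, with $\partial_s\nu_3<0$, and it tends to $1/(1+s)$ as $b\to\infty$. So $\nu_3=n_*$ defines an analytic function $s(b)$ with limit $s_\infty=1/n_*-1\ne1$. The semi-axes are distinct for large $b$. We claim that for no other Lam\'e function $E_b$ does $\nu(E_b)=n_*$ hold for all large $b$. By analyticity, $n_*$ is then simple for all but countably many large $b$. Fixing such a $b$, varying $s$, and normalizing the volume proves the lemma.

Suppose that the claim fails for $E_b$. Along a sequence $b\to\infty$ all $1/\beta_i$ converge, so $P_b=E_b^2$ converges to a polynomial $P=E^2$ of some degree $l$. If $l=0$, then $\beta:=P_b'(0)\to0$. Since $P_b\ge1+\beta\tau$ and $w(\tau)/w(0)\ge c(1+\tau)$, formula \eqref{eq:nu} gives $n_*\le C\beta\log(1/\beta)\to0$. Hence $l\ge1$.

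Put $\varrho:=(1-s_\infty)/(1+s_\infty)$, so that $0<|\varrho|<1$ and $n_*=(1+\varrho)/2$. We substitute
\[
\tau=\tfrac14(1+s_\infty)^2(\rme^{2\xi}+\varrho^2\rme^{-2\xi})-\tfrac12(1+s_\infty^2),\qquad\xi\ge0.
\]
After division by $b^2$, equation \eqref{eq:lame} becomes $E_{\xi\xi}=\mathrm{const}\cdot E$ in the limit. The growth of $E$ forces $E=(\rme^{l\xi}-\gamma\rme^{-l\xi})/(1-\gamma)$ for some real $\gamma$. As a polynomial in $\tau$, the function $E^2$ is invariant under $\rme^{2\xi}\mapsto\varrho^2\rme^{-2\xi}$, so $\gamma=\pm\varrho^l$. Dominated convergence in \eqref{eq:nu} gives
\[
n_*=E_\xi(0)\int_0^\infty E^{-2}\dd\xi=\frac{1+\gamma}2.
\]
Therefore $\gamma=\varrho$, $l=1$, and $P=1+\tau/s_\infty^2$.

Thus exactly one $\beta_i$ stays bounded. It is not repeated and it tends to $s_\infty^2\ne1$, so it equals $s^2=s(b)^2$ for large $b$. We write $P_b=(1+\tau/s^2)\widetilde P_b$ and now put $\beta:=\widetilde P_b'(0)$. Then $\widetilde P_b\ge1+\beta\tau$ and $\beta\to0$. Also $\beta>0$, because $E_b$ does not correspond to $e_3$. The function
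\[
\pi_b(\tau):=\frac{w(0)}{2n_*\,w(\tau)(\tau+s^2)}
\]
is a probability density on $(0,\infty)$, and \eqref{eq:nu} yields
\[
1=\frac{\nu(E_b)}{n_*}\le\int_0^\infty\frac{1+\beta s^2}{1+\beta\tau}\,\pi_b\dd\tau=1-\beta\int_0^\infty\frac{\tau-s^2}{1+\beta\tau}\,\pi_b\dd\tau.
\]
The pointwise limit of $\pi_b$ decays like $\tau^{-2}$. By Fatou's lemma the last integral tends to $+\infty$, which is a contradiction.
\end{proof}

\end{document}
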